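\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Spectral Measure for Quadratic Maps]
{Existence and Non-Existence of the Spectral Measure for Collet--Eckmann Quadratic Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multivariate extremes, spectral measure, tail process, quadratic family, decay of correlations}
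\subjclass[2020]{37A50, 37E05, 37A25, 60G70}

\begin{abstract}
We study how far the theory of multivariate dynamical extremes extends to mixing Collet--Eckmann maps $f(x)=a-x^2$, for observables given by the distance to finite sets. Let $c_k=f^k(0)$ and $D_k=|(f^{k-1})'(c_1)|$. We prove that the tail process and the spectral measure exist, and we compute the latter, provided that $\sum_k(D_k|\zeta-c_k|)^{-1/2}<\infty$ at every maximal point $\zeta$. This excludes only a set of points of Hausdorff dimension zero. For almost every such map the condition is sharp, in the following sense. If each term $t$ of the series is replaced by $\phi(t)$, for any nondecreasing $\phi(t)=o(t)$, then some pair of points satisfies the weaker condition and has no joint limit law. In this example both margins converge and the usual dependence conditions hold, but the spectral measure oscillates along an arc joining independence to complete dependence. When the critical orbit is dense, a Baire generic tuple of $d\ge2$ points has a tail process but no limit law, and has subsequential limits that are not max-stable. We also show that decay of correlations against $L^1$, which has been invoked to bring Benedicks--Carleson maps into the theory, fails at every rate whenever the critical orbit is infinite.
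\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When several quantities are recorded along an orbit of a chaotic system, one wants to know whether their extreme values tend to occur together. Aimino, Freitas, Freitas and Todd~\cite{AFFT} proved limit laws for componentwise maxima in this situation. Corveddu~\cite{Cor} then described the dependence between the components by a tail process and by a spectral measure built from cluster maxima. His framework has three hypotheses: a mixing condition $\cD$, an anti-clustering condition $\cD'$, and the existence of the tail process. For uniformly expanding maps, the first two follow from summable decay of correlations against $L^1$.

The quadratic family is the natural next test. Benedicks--Carleson maps are included among the applications in~\cite[Section~5]{Cor}, on the ground that they mix exponentially for intervals against $L^1$. That property is stated in~\cite[Section~2.1]{KKP}; see also~\cite{HKKP}. In this paper we show that it fails for all but countably many of these maps. We then recover the theory under a Diophantine condition on the maximal points, and construct examples showing how far this can go.

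The earlier results for quadratic maps that are closest to ours are univariate. Collet~\cite{Col} treated almost every point, and Freitas and Freitas~\cite{FF} the critical point and critical value of Benedicks--Carleson maps. Freitas, Freitas and Todd~\cite{FFT13} treated periodic points, under a condition of the same type as~\eqref{eq:intro} below, which keeps the invariant density finite. Demers and Todd~\cite{DT21} obtained local escape rates under a slow approach condition. Maps with finite critical orbit are studied in~\cite{BF,DT23}. In the multivariate case, \cite[Proposition~3.2]{AFFT} assumes decay against $L^1$ and a density that is continuous near the maximal points, and \cite[Remark~3.4]{AFFT} points to inducing for some quadratic maps. When the critical orbit is dense, however, the density is unbounded on every interval.

Throughout, $f(x)=a-x^2$ satisfies the Collet--Eckmann condition and is topologically mixing on its core. We write $c_k=f^k(0)$ and $D_k=|(f^{k-1})'(c_1)|$. Our first result, Theorem~\ref{thm:exist}, concerns finite maximal sets all of whose points satisfy
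\begin{equation}\label{eq:intro}
 S(\zeta):=\sum_{k\ge1}\frac1{\sqrt{D_k|\zeta-c_k|}}<\infty .
\end{equation}
For these, all three hypotheses hold and the spectral measure is given by an explicit formula. No assumption is made on the recurrence of the critical point or of the maximal points. The points that violate~\eqref{eq:intro} form a set of Hausdorff dimension zero.

Our main result, Theorem~\ref{thm:sharp}, shows that for almost every such map no weaker summability of the same terms suffices. In particular, the square root in~\eqref{eq:intro} cannot be replaced by a higher power. We use the configuration of~\cite[Example~1]{Cor}, in which two observables are maximal at $\zeta$ and at $f(\zeta)$. For the points $\zeta$ that we construct, $\cD$ and $\cD'$ hold, and both margins are regularly varying with extremal index~$1$. Nevertheless the joint law does not converge. Its subsequential limits are exactly the laws with spectral measures
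\begin{equation}\label{eq:Hp}
 H_p=\delta_{(1,1/p)}+(1-p)\,\delta_{(\infty,1)},\qquad 0\le p\le1,
\end{equation}
which run from independence, at $p=0$, to complete dependence, at $p=1$.

In that example the missing hypothesis is the tail process. Theorem~\ref{thm:generic} exhibits the complementary failure. If the critical orbit is dense and $d\geq2$, then a Baire generic $d$-tuple of maximal points satisfies $\cD$ and has the tail process of an i.i.d.\ sequence with independent components. Yet its maxima accumulate on a $d$-parameter family of laws, most of which are not max-stable. The cause is that exceedances near two postcritical points are produced by one and the same passage near $0$, however long the delay between them. The same mechanism rules out decay against $L^1$ when the critical orbit is infinite (Theorem~\ref{thm:L1}).

Section~2 fixes the setting. Section~3 contains the estimates on the invariant density and the result on decay against $L^1$. Section~4 proves existence of the spectral measure, Section~5 constructs the oscillating example, and Section~6 treats generic points.

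\section{Multivariate extreme value laws for quadratic maps}

Let $f(x)=a-x^2$ with $1<a\le2$, and let $I=[c_2,c_1]$ be its core. Let $X=[-x_*,x_*]$, where $-x_*$ is the negative fixed point. Then $I\subset X\subset[-2,2]$ and $f^{-1}X=X$, and every interior point of $X$ eventually enters $I$. The points $c_k$ with $k\ge1$ are called \emph{postcritical}. We have $D_1=1$ and $D_{k+1}=2|c_k|D_k$, and there are signs $\sigma_k$ such that
\[
 f^k(x)=c_k+\sigma_kD_kx^2+O(x^4)\qquad(x\to0).
\]
A \emph{lap} of $f^n$ is a maximal interval of monotonicity of $f^n\colon\R\to\R$. Let $\ell_n$ be the largest length of the intersection of a lap with $X$. We write $|E|$ for Lebesgue measure and $B(x,r)=(x-r,x+r)$. The positive constants $C$ and $\gamma$ may change from line to line, and may depend on the map, the observables and the frequency vector $\bt$ introduced below.

Let $\cC$ be the set of parameters for which $D_k\ge C^{-1}e^{\gamma k}$ and $f|_I$ is topologically mixing. It has positive measure and contains the Benedicks--Carleson parameters near $2$~\cite{BC,You}. \emph{We assume throughout that $a\in\cC$.} We use the following known facts.
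\begin{enumerate}[label=(F\arabic*)]
\item There is an invariant probability $\mu=\rho\,dx$ on $I$ with $\rho\ge C^{-1}$ on $I$. For all intervals $A$, Borel sets $E$ and $j\ge0$, it satisfies $|\mu(A\cap f^{-j}E)-\mu(A)\mu(E)|\le Ce^{-\gamma j}$. See~\cite{Kel,KN,You}.
\item All periodic points are repelling, and $\ell_n\le Ce^{-\gamma n}$. See~\cite{NS}.
\end{enumerate}
By the ergodic theorem, the Ces\`aro averages of $f^n_*(\mathrm{Leb}|_X)/|X|$ converge to $\mu$ on every Borel set.

Given nonempty finite sets $Z_1,\dots,Z_d\subset I$, consider the observables $\psi_i=1/\dist(\cdot,Z_i)$ and their normalized values $V_{n,i}(x)=n\mu(\psi_i>\psi_i(x))$. Any other strictly decreasing function of the distance gives the same $V_{n,i}$. For $\bt\in(0,\infty)^d$ and $n>\max_i\tau_i$, set
\[
 U_{n,i}(\tau_i)=\{V_{n,i}<\tau_i\},\qquad U_n(\bt)=\bigcup_{i=1}^dU_{n,i}(\tau_i),\qquad
 G_n(\bt)=\mu\Big(\bigcap_{j=0}^{n-1}f^{-j}U_n(\bt)^c\Big).
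\]
Thus $U_{n,i}(\tau_i)$ is the neighbourhood of $Z_i$ of measure $\tau_i/n$, and $G_n$ describes the law of the normalized componentwise maximum.

\begin{definition}
Let $\Sigma_d=\{\omega\in[1,\infty]^d:\min_i\omega_i=1\}$. A limit $G$ of $(G_n)$, or of a subsequence, has \emph{spectral measure} $H$ if
\[
 -\log G(\bt)=\int_{\Sigma_d}\max_i\frac{\tau_i}{\omega_i}\,H(d\omega).
\]
\end{definition}

This is the de Haan--Resnick representation of~\cite[Section~4]{Cor}. As in~\cite[Section~3.2]{Cor}, a \emph{tail process} is a process $(Y_{j,i})_{j\in\mathbb Z,\,i\le d}$ such that:
\begin{enumerate}[(i)]
\item for all $m$ and $\tau>0$, conditionally on $\min_iV_{n,i}\circ f^m<\tau$, the array $(\tau^{-1}V_{n,i}\circ f^{m+j})_{|j|\le m,\,i\le d}$ converges in law to $(Y_{j,i})_{|j|\le m,\,i\le d}$;
\item $Y/\min_iY_{0,i}$ is independent of $\min_iY_{0,i}$;
\item $\min_iY_{j,i}\to\infty$ almost surely as $|j|\to\infty$;
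\item with positive probability, $Y_{j,i}\ge1$ for all $j<0$ and all $i$.
\end{enumerate}

We state the dependence conditions for an arbitrary sequence of sets $U_n$, with gaps $t_n=\lceil\log^2n\rceil$ and blocks of length $L_n=\lfloor n/\lfloor\sqrt n\rfloor\rfloor$. Put $U^{(q)}=U\setminus\bigcup_{j=1}^qf^{-j}U$. Our form of $\cD$ is slightly stronger than that of~\cite[Section~2]{Cor}.

\medskip
\textbf{Condition $\cD$.} For every $q$, we have $n\,|\mu(U_n^{(q)}\cap f^{-j}E)-\mu(U_n^{(q)})\mu(E)|\to0$, uniformly over $j\ge t_n$ and Borel sets $E$.

\smallskip
\textbf{Condition $\cD'$.} $\displaystyle\lim_{q\to\infty}\limsup_{n\to\infty}n\mu\Big(U_n\cap\bigcup_{q<j<L_n}f^{-j}U_n\Big)=0$.
\medskip

The next lemma is the standard blocking argument~\cite{Col,FFT15,AFFT}. We include it because we need a version that does not presuppose a limit.

\begin{lemma}\label{lem:block}
Let $U_n$ be unions of a bounded number of intervals, with $n\mu(U_n)$ bounded. Then $\cD$ holds. If moreover
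\begin{equation}\label{eq:R}
 \lim_{q\to\infty}\limsup_{n\to\infty}n\mu\Big(U_n\cap\bigcup_{q<j\le t_n}f^{-j}U_n\Big)=0,
\end{equation}
then $\cD'$ holds and
\[
 \lim_{q\to\infty}\limsup_{n\to\infty}\Big|\mu\Big(\bigcap_{j=0}^{n-1}f^{-j}U_n^c\Big)-e^{-n\mu(U_n^{(q)})}\Big|=0 .
\]
\end{lemma}

\begin{proof}
We drop the subscript $n$. The set $U^{(q)}$ is a union of at most $C_q$ intervals, so (F1) gives $\cD$. It also gives
\[
 n\sum_{t<j<L}\mu(U\cap f^{-j}U)\le nL\mu(U)^2+Cne^{-\gamma t}\to0,
\]
so~\eqref{eq:R} implies $\cD'$.

Let $\Delta=\mu(U\cap\bigcup_{q<j<L}f^{-j}U)$, and let $\pi_m$ be the probability of no visit to $U$ during $[0,mL)$. By stationarity, $\pi_m-\pi_{m+1}$ is the sum over $j<L$ of the probability that the last visit in $[0,L)$ occurs at time $j$ and that no visit occurs in $[L,(m+1)L)$. We modify this sum in four steps. Dropping the constraint on $[L,L+t)$ costs at most $t\mu(U)$. Replacing the event that the last visit occurs at $j$ by $f^{-j}U^{(q)}$ costs at most $L\Delta+q\mu(U)$. Factorizing by (F1) costs at most $C_qLe^{-\gamma t}$. Restoring the constraint costs at most $t\mu(U)$ for large $n$. Hence
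\[
 \big|\pi_{m+1}-(1-L\mu(U^{(q)}))\pi_m\big|\le(2t+q)\mu(U)+L\Delta+C_qLe^{-\gamma t}.
\]
After $\lfloor n/L\rfloor$ iterations the total error is at most $n\Delta+o(1)$. The last incomplete block contributes at most $L\mu(U)=o(1)$.
\end{proof}

\section{Invariant density near the critical orbit}

Put
\[
 \eta_k(y)=(D_k|y-c_k|)^{-1/2},\qquad S=\sum_{k\ge1}\eta_k .
\]
Since $\eta_k(0)=(2/D_{k+1})^{1/2}$, we have $S(0)<\infty$. A point with $S=\infty$ is postcritical or lies in infinitely many of the balls $B(c_k,D_k^{-1/2})$. So $\{S=\infty\}$ has Hausdorff dimension zero. For every interval $B$ and every $\zeta\in B$,
\begin{equation}\label{eq:int}
 \int_B\eta_k\le(8|B|/D_k)^{1/2},\qquad \int_B\eta_k\le4|B|\,\eta_k(\zeta).
\end{equation}
The second bound follows from the first if $|\zeta-c_k|\le2|B|$. Otherwise it follows from $|y-c_k|\ge|\zeta-c_k|/2$ on $B$.

\subsection{Inverse branches}

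For a lap $\Lambda$ of $f^n$, let $g_\Lambda$ be the absolute value of the derivative of $(f^n|_\Lambda)^{-1}$. Since $f$ has negative Schwarzian derivative, $g_\Lambda^{-1/2}$ is positive and concave in the interior of $f^n\Lambda$. Therefore, if $B(y,s)\subset f^n\Lambda$ and $|y'-y|=ts$ with $t<1$, then
\begin{equation}\label{eq:koebe}
 (1+t)^{-2}\le g_\Lambda(y')/g_\Lambda(y)\le(1-t)^{-2}.
\end{equation}

Let $n\ge1$, let $y\in I$ be not postcritical, and let $x\in f^{-n}(y)$ lie in the lap $\Lambda$. Choose a finite endpoint $x_0$ of $\Lambda$ whose image is nearest to $y$. There is a unique $k\in\{1,\dots,n\}$ with $f^{n-k}(x_0)=0$. We call it the \emph{type} of $x$. Thus $f^n(x_0)=c_k$ and $B(y,|y-c_k|)\subset f^n\Lambda$.

For $A\subset X$, let $P^A_{n,k}(y)$ be the sum of $|(f^n)'(x)|^{-1}$ over the points $x\in A\cap f^{-n}(y)$ of type $k$. Then $P_n^A=\sum_kP^A_{n,k}$ is the density on $I$ of $f^n_*(\mathrm{Leb}|_A)$. Let $A_n$ be the closed $\ell_n$-neighbourhood of $A$ in $X$, and put
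\[
 K_m(A)=\sup_{z>0}\frac{|A\cap f^{-m}[-z,z]|}{z}.
\]

\begin{lemma}\label{lem:branch}
For all $s>0$ and $1\le k\le n$,
\[
 P^A_{n,k}(y)\le8K_{n-k}(A_n)\,\eta_k(y),\qquad \sum_{l:\,|y-c_l|\ge s}P^A_{n,l}(y)\le\frac{4|A_n|}{s}.
\]
\end{lemma}

\begin{proof}
Let $x\in A\cap\Lambda$ have type $k$, and put $\delta=|y-c_k|$. For $t\le\delta$, let $W_t\subset\Lambda$ be the preimage of the interval of length $t$ that starts at $y$ and points towards $c_k$. Then $W_t\subset A_n$, and~\eqref{eq:koebe} gives $g_\Lambda(y)\le4|W_t|/t$. Different points $x$ lie in different laps. Taking $t=s$ and summing proves the second inequality.

For the first, let $\Lambda_k$ be the lap of $f^{k-1}$ that contains $c_1$. It contains $f^{n-k+1}\Lambda$. The concave function $g_{\Lambda_k}^{-1/2}$ equals $D_k^{1/2}$ at $c_k$ and is nonnegative on $f^n\Lambda$, which has length at least $2\delta$. Hence $g_{\Lambda_k}\le4/D_k$ between $c_k$ and $y$. So $f^{n-k+1}W_\delta$ is an interval of length at most $4\delta/D_k$ ending at $c_1$, and
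\[
 f^{n-k}W_\delta\subset[-z,z],\qquad z=2(\delta/D_k)^{1/2}.
\]
Summing $g_\Lambda(y)\le4|W_\delta|/\delta$ over the points of type $k$ gives $P^A_{n,k}(y)\le4K_{n-k}(A_n)z/\delta$, as required.
\end{proof}

The two bounds in part (a) below are due to Nowicki and van Strien~\cite{NvS} and to Nowicki~\cite{Now}, and Lemma~\ref{lem:branch} is in the spirit of their arguments. For Misiurewicz maps, Ruelle~\cite{Rue} gave a finer description of the spikes of $\rho$. The localized estimate (b) is our substitute for decay against $L^1$.

\begin{proposition}\label{prop:bounds}
\begin{enumerate}[(a)]
\item We have $\sup_mK_m(X)<\infty$, and $\rho\le CS$ almost everywhere. In particular $\mu(B)\le C|B|^{1/2}$ for every interval $B$.
\item For intervals $A,B\subset I$ and $0\le m<j$,
\[
 |A\cap f^{-j}B|\le8\sum_{k=1}^jK_{j-k}(A_j)\int_B\eta_k,\qquad K_m(A_j)\le C\big(|A|^\gamma+e^{-\gamma m}\big).
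\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $C^{-1}\le D_{k+1}\le4^k|c_k|$, the inequality $|c_k|<2s$ forces $4^k\ge(Cs)^{-1}$. As $\eta_k(0)$ decays exponentially, it follows that $\sum_{|c_k|<2s}\eta_k(0)\le Cs^\gamma$.

Let $[-s,s]\subset I$. For $z\le s$ we integrate Lemma~\ref{lem:branch} over $[-z,z]$, using~\eqref{eq:int}. For $z>s$ we use the trivial bound $|A|/s$. Together these give
\begin{equation}\label{eq:rec}
 K_n(A)\le\frac{8|A_n|}{s}+Cs^\gamma\max_{m<n}K_m(X).
\end{equation}
Take $A=X$, and fix $s$ with $Cs^\gamma\le1/2$. Since $K_0(X)\le2$, induction shows that $K_n(X)$ is bounded. Hence $P^X_{n,k}\le C\eta_k$, and passing to Ces\`aro limits gives $\rho\le CS$. The bound on $\mu(B)$ follows from~\eqref{eq:int}.

Taking $s$ proportional to $|A_n|^{1/2}$ in~\eqref{eq:rec} now gives $K_n(A)\le C|A_n|^\gamma$ for $n\ge1$. With (F2) and $K_0\le2$, this proves the second inequality in (b). The first is Lemma~\ref{lem:branch} integrated over $B$.
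\end{proof}

\subsection{Flat points}

Let $\zeta\in I$ be not postcritical; in particular, it is an interior point of $I$. Put $\bar\rho(\zeta,r)=\mu(B(\zeta,r))/2r$. We call $\zeta$ \emph{flat} if
\[
 \int_{B(\zeta,r)}|\rho-\bar\rho(\zeta,r)|=o\big(\mu(B(\zeta,r))\big)\qquad(r\to0).
\]
At a flat point $\bar\rho$ is slowly varying: $\bar\rho(\zeta,tr)/\bar\rho(\zeta,r)\to1$, locally uniformly in $t>0$. Define
\[
 \Xi(\zeta,r)=\sum_{k:\,|c_k-\zeta|\le r}(D_kr)^{-1/2},\qquad
 b_n(\zeta,s)=\frac1{|X|}\sum_{\Lambda:\,f^n\Lambda\supset B(\zeta,s)}g_\Lambda(\zeta),
\]
where $\Lambda$ runs over laps of $f^n$, and let $b(\zeta,s)=\liminf_NN^{-1}\sum_{n=1}^Nb_n(\zeta,s)$. Lemma~\ref{lem:branch} shows that $b_n(\zeta,s)\le4/s$.

\begin{lemma}\label{lem:flat}
\begin{enumerate}[(a)]
\item If $B(\zeta,r)\subset I$, then
\[
 \tfrac14b(\zeta,r)\le\bar\rho(\zeta,r)\le\frac Cr\int_{B(\zeta,r)}S\le C\,\Xi(\zeta,r)+C\sum_{k:\,|c_k-\zeta|>r}\eta_k(\zeta).
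\]
\item If $S(\zeta)<\infty$, then $\zeta$ is a Lebesgue point of $\rho$. Its value there is $\rho(\zeta)=\lim_{s\to0}b(\zeta,s)\in(0,\infty)$.
\item If $\Xi(\zeta,r)\to0$ as $r\to0$, then $\zeta$ is flat.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:koebe}, $P_n^X/|X|\ge b_n(\zeta,r)/4$ on $B(\zeta,r)$. This gives the lower bound in (a). The upper bounds follow from $\rho\le CS$ and~\eqref{eq:int}.

Let $y\in I$ with $|y-\zeta|\le s/2$. If $f^n\Lambda$ contains $y$ but not $B(\zeta,s)$, then its endpoint nearest to $y$ lies within $2s$ of $\zeta$. We bound the contribution of these laps by $P^X_{n,k}\le C\eta_k$, and apply~\eqref{eq:koebe} to the others. Taking Ces\`aro limits along a subsequence that realizes $b=b(\zeta,s)$, we obtain, for almost every such $y$,
\begin{equation}\label{eq:local}
 |\rho(y)-b|\le6b\,\frac{|y-\zeta|}{s}+C\sum_{k:\,|c_k-\zeta|\le2s}\eta_k(y).
\end{equation}

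Suppose that $S(\zeta)<\infty$. By~\eqref{eq:local} and~\eqref{eq:int},
\[
 \limsup_{r\to0}\frac1{2r}\int_{B(\zeta,r)}|\rho-b(\zeta,s)|\le C\sum_{k:\,|c_k-\zeta|\le2s}\eta_k(\zeta),
\]
and the right-hand side tends to $0$ with $s$. So $b(\zeta,s)$ is Cauchy as $s\to0$, and $\zeta$ is a Lebesgue point with the limit as its value. That value is positive by (F1).

For (c), take $s=Mr$ with $M\ge12$ fixed. By~\eqref{eq:local}, the mean of $|\rho-b|$ over $B(\zeta,r)$ is at most
\[
 6b/M+C\sqrt M\,\Xi(\zeta,2Mr)=6b/M+o(1).
\]
Hence $b\le2\bar\rho+o(1)$. Since $\bar\rho\ge C^{-1}$, the mean of $|\rho-\bar\rho|$ is at most $(24/M+o(1))\bar\rho$. As $M$ is arbitrary, $\zeta$ is flat.
\end{proof}

\subsection{Decay of correlations against $L^1$}

\begin{lemma}\label{lem:post}
Suppose that the critical orbit is infinite, and fix $k\ge1$. As $r\to0$, the set $f^{-k}B(c_k,r)$ is the union of an interval $(-z,z)$, where $z\sim(r/D_k)^{1/2}$, and a set of $\mu$-measure $o(\sqrt r)$.
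\end{lemma}

\begin{proof}
The component around $0$ is as stated. Let $x\ne0$ be one of the finitely many other points of $f^{-k}(c_k)$. Since the $c_l$ are distinct, $x$ is neither a critical point of $f^k$ nor postcritical. So the component around $x$ lies in $B(x,C_kr)$, and its measure is at most $C\sum_l\int_{B(x,C_kr)}\eta_l$. Each term of this sum is $O(r)$, and by~\eqref{eq:int} it is at most $4(C_kr/D_l)^{1/2}$. By dominated convergence, the sum is $o(\sqrt r)$.
\end{proof}

\begin{theorem}\label{thm:L1}
Let $a\in\cC$ have infinite critical orbit, and let $\varphi$ be bounded, measurable and continuous at $0$. Then, for every $j\ge1$,
\[
 \sup_{\|v\|_{L^1(\mu)}=1}\Big|\int\varphi\cdot v\circ f^j\,d\mu-\int\varphi\,d\mu\int v\,d\mu\Big|\ \ge\ \Big|\varphi(0)-\int\varphi\,d\mu\Big|.
\]
In particular, there is no decay of correlations against $L^1$, at any rate, for indicators of intervals or for smooth observables.
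\end{theorem}

\begin{proof}
Take $v=\mathbf 1_B/\mu(B)$ with $B=B(c_j,r)$. The interval $(-z,z)$ in Lemma~\ref{lem:post} has measure at least $C^{-1}(r/D_j)^{1/2}$. Hence the probability measures $(v\circ f^j)\,d\mu$ concentrate at $0$ as $r\to0$.
\end{proof}

\begin{remark}
Only countably many parameters have a finite critical orbit. They cannot all be included in the theorem, since for $a=2$ a homeomorphism carries $(f,\mu)$ to the tent map with Lebesgue measure. As $\rho\ge C^{-1}$, decay against $L^1(\mathrm{Leb})$ fails as well. The theorem contradicts the mixing property stated for Benedicks--Carleson maps in~\cite{HKKP,KKP,Cor}. It does not contradict the hitting time law at the critical point deduced from it in~\cite{KKP}.
\end{remark}

\section{Maximal sets covered by the theory}

Let $Z=\bigcup_iZ_i$, and suppose that $S<\infty$ on $Z$. Put $\rho(Z_i)=\sum_{\zeta\in Z_i}\rho(\zeta)$. For $\zeta\in Z$ and $j\ge0$, define
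\[
 \alpha_{j,i}(\zeta)=\begin{cases}\big(\rho(Z_i)\,|(f^j)'(\zeta)|\big)^{-1}&\text{if }f^j(\zeta)\in Z_i,\\0&\text{otherwise,}\end{cases}
 \qquad\alpha_i(\zeta)=\max_{j\ge0}\alpha_{j,i}(\zeta).
\]
The derivatives that occur are nonzero, because $Z$ contains no postcritical point. An orbit that visits $Z$ infinitely often lands on a repelling cycle, so $\sum_j\alpha_{j,i}(\zeta)<\infty$.

If the orbit of $\zeta$ returns to $Z$, let $j(\zeta)\ge1$ be its first return time and let $\zeta^+=f^{j(\zeta)}(\zeta)$. Put
\[
 w(\xi)=\rho(\xi)-\sum_{\zeta\in Z:\,\zeta^+=\xi}\frac{\rho(\zeta)}{|(f^{j(\zeta)})'(\zeta)|},\qquad\xi\in Z.
\]

\begin{theorem}\label{thm:exist}
Let $a\in\cC$, and let $Z_1,\dots,Z_d\subset I$ be nonempty finite sets on which $S<\infty$. Then $\cD$ and $\cD'$ hold for every $\bt$, the tail process exists, $w\ge0$, and
\begin{equation}\label{eq:law}
 G_n(\bt)\longrightarrow\exp\Big(-\sum_{\xi\in Z}w(\xi)\max_i\alpha_i(\xi)\tau_i\Big).
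\end{equation}
The spectral measure is $\sum_{\xi\in Z}w(\xi)\,\alpha^*(\xi)\,\delta_{(\alpha^*(\xi)/\alpha_i(\xi))_{i\le d}}$, where $\alpha^*=\max_i\alpha_i$.
\end{theorem}

\begin{proof}
Fix $M>0$. By Lemma~\ref{lem:flat}(b), for $\zeta\in Z$,
\begin{equation}\label{eq:leb}
 \mu(E)=\rho(\zeta)|E|+o(1/n)\quad\text{uniformly over Borel sets }E\subset B(\zeta,M/n).
\end{equation}
In particular, $U_{n,i}(\tau_i)$ consists of balls of radius $(1+o(1))\tau_i/(2n\rho(Z_i))$.

\emph{Short returns.} Let $A=B(\zeta,M/n)$ and $B=B(\xi,M/n)$, with $\zeta,\xi\in Z$. Proposition~\ref{prop:bounds}(b) and~\eqref{eq:int} give
\[
 n\sum_{q<j\le t_n}|A\cap f^{-j}B|\le CM\sum_{k\ge1}\eta_k(\xi)\Big(t_n|A|^\gamma+e^{-\gamma\max(q-k,0)}\Big).
\]
Let $n\to\infty$ and then $q\to\infty$. Since $S(\xi)<\infty$, the right-hand side tends to $0$. By~\eqref{eq:leb}, condition~\eqref{eq:R} holds for the $M/n$-neighbourhoods of $Z$, and hence for any subsets of them. So Lemma~\ref{lem:block} applies to $U_n(\bt)$, and $\cD$ and $\cD'$ hold.

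\emph{The limit law.} Use the coordinate $2n(x-\zeta)$ near $\zeta\in Z$. On bounded sets in this coordinate, $f^{-j}U_{n,i}(\tau_i)$ is eventually empty if $\alpha_{j,i}(\zeta)=0$. Otherwise it converges to the centred interval of radius $\alpha_{j,i}(\zeta)\tau_i$. By~\eqref{eq:leb},
\[
 n\mu\big(U_n(\bt)^{(q)}\big)\to\sum_{\zeta\in Z}\rho(\zeta)\Big(\max_{0\le j\le q,\,i}\alpha_{j,i}(\zeta)\tau_i-\max_{1\le j\le q,\,i}\alpha_{j,i}(\zeta)\tau_i\Big).
\]
As $q\to\infty$, the first maximum tends to $\max_i\alpha_i(\zeta)\tau_i$. The second is $0$ if $\zeta$ never returns to $Z$, and otherwise tends to $|(f^{j(\zeta)})'(\zeta)|^{-1}\max_i\alpha_i(\zeta^+)\tau_i$. Regrouping and applying Lemma~\ref{lem:block} gives~\eqref{eq:law}.

To see that $w(\xi)\ge0$, let $B$ be a small ball around $\xi$. For each $\zeta$ with $\zeta^+=\xi$, let $B_\zeta$ be the component of $f^{-j(\zeta)}B$ around $\zeta$. Fix $N\ge\max_\zeta j(\zeta)$. Because the $j(\zeta)$ are first return times, the sets $f^{-(N-j(\zeta))}B_\zeta$ are disjoint subsets of $f^{-N}B$. Thus $\sum_\zeta\mu(B_\zeta)\le\mu(B)$. Dividing by $|B|$ and shrinking $B$ gives the claim. The spectral measure can now be read off from~\eqref{eq:law}.

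\emph{The tail process.} Let $F$ be a finite set of pairs $(j,i)$ whose least $j$ is $0$. As above,
\begin{equation}\label{eq:joint}
 n\mu\Big(\bigcap_{(j,i)\in F}f^{-j}U_{n,i}(\tau_{j,i})\Big)\to\sum_{\zeta\in Z}\rho(\zeta)\min_{(j,i)\in F}\alpha_{j,i}(\zeta)\tau_{j,i}.
\end{equation}
By stationarity and inclusion--exclusion, $n$ times the law of $(V_{n,i}\circ f^j)_{0\le j\le2m,\,i\le d}$ converges vaguely, away from the point $(\infty,\dots,\infty)$. The limit is homogeneous of degree one. This gives (i) and (ii).

Since $\sum_j\alpha_{j,i}(\zeta)<\infty$, formula~\eqref{eq:joint} and stationarity give $\sum_{j\in\mathbb Z}\mathbb P(\min_iY_{j,i}<M)<\infty$ for every $M$. This proves (iii). In particular, there is almost surely a first time $j\le0$ at which $\min_iY_{j,i}<1$. By stationarity, no value of this time is more likely than $0$. This proves (iv).
\end{proof}

\begin{example}\label{ex:pair}
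Let $Z_1=\{\zeta\}$ and $Z_2=\{f(\zeta)\}$, where $\zeta$ has infinite orbit and $S$ is finite at both points. Then
\[
 G_n(\bt)\to\exp\big(-\max(\tau_1,p\tau_2)-(1-p)\tau_2\big),\qquad p=\frac{\rho(\zeta)}{|f'(\zeta)|\,\rho(f(\zeta))}.
\]
The spectral measure is the measure $H_p$ of~\eqref{eq:Hp}. For the doubling map, the same configuration gives $H_{1/2}$~\cite[Examples~1 and~3]{Cor}.
\end{example}

\section{Sharpness of the summability condition}

The number $p$ in Example~\ref{ex:pair} is the proportion of visits near $f(\zeta)$ that come from $\zeta$ rather than from $-\zeta$. We shall place $\zeta$ and $-\zeta$ on the slopes of a sparse sequence of spikes of the density. Each spike has a vanishing effect, but the effects accumulate at $\zeta$ and at $-\zeta$ in turn.

\subsection{Typical critical orbits}

We need isolated spikes in prescribed places. The proof that they exist rests on two further known results.
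\begin{enumerate}[label=(F\arabic*),start=3]
\item For almost every $a\in\cC$, the critical orbit is equidistributed with respect to $\mu$, and $k^{-1}\log D_k\to\chi:=\int\log|f'|\,d\mu>0$ (Avila and Moreira~\cite{AM}).
\item For every $a\in\cC$, the ratio $|\partial_ac_k|/D_k$ converges to $Q:=\big|\sum_{j\ge0}1/(f^j)'(c_1)\big|$, and $Q\ne0$ (Levin~\cite{Lev}).
\end{enumerate}
We also use the comparison of phase and parameter space from~\cite{BC,Tsu}, and hyperbolic times as in~\cite{ABV}; what we need of these is proved below. For $\kappa>0$, put
\[
 \delta_k=\min_{1\le l<k}|c_k-c_l|,\qquad
 \cK_N=\big\{x\in\R:\big||x|-|c_l|\big|>e^{-\kappa l}\text{ for all }l>N\big\}.
\]
Since $c_{k+1}-c_{l+1}=c_l^2-c_k^2$, we have
\begin{equation}\label{eq:abs}
 \big||c_k|-|c_l|\big|\ge\delta_{k+1}/4\qquad(1\le l<k).
\end{equation}

\begin{proposition}\label{prop:typical}
Almost every $a\in\cC$ has the following properties.
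\begin{enumerate}[(a)]
\item $k^{-1}\log\delta_k\to0$.
\item Let $\kappa>0$ be rational, let $N\ge1$, and let $J\subset I$ be an open interval with $|J\cap\cK_N|>0$. Then there are infinitely many $k$ such that $c_k\in J$ and
\[
 \big||c_k|-|c_l|\big|>\tfrac12e^{-\kappa l}\qquad\text{for all }N<l<k.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_0$ be as in (F3). Quantities written without a parameter refer to $a_0$. Put
\[
 M=1+\sum_{j\ge1}D_j^{-1},\qquad\Theta_n=\sum_{1\le j<n}D_j^2/D_{j+1}.
\]
We first claim that, for complex $a$,
\begin{equation}\label{eq:param}
 |a-a_0|\le(M^2\Theta_n)^{-1}\quad\Longrightarrow\quad|c_j(a)-c_j|\le MD_j|a-a_0|\quad\text{for }1\le j\le n.
\end{equation}
Indeed, the ratios $u_j=|c_j(a)-c_j|/(D_j|a-a_0|)$ satisfy $u_1=1$ and
\[
 u_{j+1}\le u_j+D_{j+1}^{-1}+u_j^2\,|a-a_0|\,D_j^2/D_{j+1},
\]
so~\eqref{eq:param} follows by induction. Note that $\Theta_n=D_ne^{o(n)}$ by (F3).

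(a) Suppose that (a) fails at $a_0$. Then, for some $\nu\in(0,1/10)$, there are infinitely many pairs $k<l$ with $|c_l-c_k|\le e^{-10\nu l}$. If $m=l-k<\nu l$, choose an integer $h$ with $\nu l\le hm\le2\nu l$. Then
\[
 |c_{k+hm}-c_k|\le\sum_{i<h}4^{im}e^{-10\nu l}\le e^{-5\nu l},
\]
and we replace $l$ by $k+hm$. So, for some rational $\beta>0$, there are infinitely many pairs with
\[
 k\le(1-\beta)l,\qquad|c_l-c_k|\le e^{-3\beta l}.
\]

For such a pair, let $F(a)=c_l(a)-c_k(a)$. By (F3) and (F4), $|F'(a_0)|\sim QD_l$. By~\eqref{eq:param}, $|F(a)-F(a_0)|\le2MD_l|a-a_0|$ on the disc of radius $e^{-\beta l/2}/D_l$, once $l$ is large. Put $t=e^{-\beta l}/D_l$. Cauchy's estimates then give
\[
 |F'|\ge QD_l/2\ge e^{-2\beta l}/t\qquad\text{on }B(a_0,t).
\]
Hence $\{|F|\le e^{-3\beta l}\}$ has relative measure at most $e^{-\beta l}$ in $B(a_0,t)$.

Let $E_{k,l}$ be the set of those points of $[1,2]\cap\{|F|\le e^{-3\beta l}\}$ which are the centre of an interval, of length at most $1$, in which $\{|F|\le e^{-3\beta l}\}$ has relative measure at most $e^{-\beta l}$. By the Besicovitch covering theorem, $E_{k,l}$ has outer measure at most $Ce^{-\beta l}$, with $C$ absolute. These bounds are summable over $k<l$. We have shown that $a_0$ lies in infinitely many $E_{k,l}$, for some rational $\beta$. The Borel--Cantelli lemma proves (a).

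(b) We begin by showing that $\Theta_n\le CD_n$ for infinitely many $n$. Let $\varphi=\log|f'|$ and, for $R>0$,
\[
 \tilde\varphi=\varphi+\min(\varphi+R,0)-\chi/2=2\varphi-\max(\varphi,-R)-\chi/2.
\]
The function $\max(\varphi,-R)$ is continuous. So by (F3), for large $R$, the averages of $\tilde\varphi$ along the critical orbit have a positive limit. At each of the infinitely many record times $n$ of the partial sums, we have $\sum_{i=j}^{n-1}\tilde\varphi(c_i)\ge0$ for all $1\le j<n$. Therefore
\[
 \log\frac{D_nD_{j+1}}{D_j^2}=\varphi(c_j)+\sum_{i=j}^{n-1}\varphi(c_i)\ge\frac\chi2(n-j)-R,
\]
which gives $\Theta_n\le CD_n$.

It is enough to prove (b) for intervals $J$ with rational endpoints. Suppose that it fails on a set of positive measure. Then there are fixed $\kappa,N,J,k_0$ and a set $E\subset\cC$ of positive measure such that, for every $a\in E$, the hypotheses of (b) and the conclusions of (F3) hold, but no $k\ge k_0$ is as required. By (a) and Egorov's theorem, we may assume that $k^{-1}\log\delta_k(a)\to0$ uniformly on $E$. Let $a_0\in E$ be a density point of $E$.

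Along the times $n$ just found, \eqref{eq:param} shows that the functions $v\mapsto c_n(a_0+v/D_n)$ are uniformly bounded on a fixed disc $|v|<2v_0$. A subsequence converges to a holomorphic function $h$, real on the real axis, with $h(0)\in I$ and $|h'(0)|=Q\ne0$. By topological mixing, there is $m$ such that $f^m(h([-v_0,v_0]))$ meets $J\cap\cK_N(a_0)$ in a set of positive measure. The functions $c_{n+m}(a_0+v/D_n)$ converge to $f^m\circ h$ in $C^1([-v_0,v_0])$. So they take values in $J\cap\cK_N(a_0)$ on a set of $v$ whose measure is bounded below.

Put $k=n+m$. Since $a_0$ is a density point, for large $n$ in the subsequence there is $a\in E$ with
\[
 |a-a_0|\le v_0/D_n,\qquad c_k(a)\in J\cap\cK_N(a_0).
\]
Choose $\nu>0$ with $\nu(\kappa+\log4)<\chi/2$. For $N<l\le\nu n$ and large $n$,
\[
 |c_l(a)-c_l(a_0)|\le4^lv_0/D_n\le\tfrac12e^{-\kappa l},
\]
so the inequality in (b) holds at $a$ for these $l$. For $\nu n<l<k$, it follows from~\eqref{eq:abs} and the uniform convergence on $E$. This contradicts $a\in E$.
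\end{proof}

\subsection{An oscillating spectral measure}

\begin{theorem}\label{thm:sharp}
For Lebesgue almost every $a\in\cC$ the following holds. Let $\phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing, with $\phi(t)=o(t)$ as $t\to0$. Then there is a dense set of points $\zeta\in(0,|c_2|)$ such that, for $Z_1=\{\zeta\}$ and $Z_2=\{f(\zeta)\}$:
\begin{enumerate}[(a)]
\item $\sum_k\phi(\eta_k(\zeta))<\infty$ and $\sum_k\phi(\eta_k(f(\zeta)))<\infty$;
\item $\cD$ and $\cD'$ hold for every $\bt$, and both $\psi_1$ and $\psi_2$ have regularly varying tails of index $-1$ and extremal index $1$;
\item there is a sequence $(p_n)$, whose set of limit points is $[0,1]$, such that for every $\bt$
\[
 G_n(\bt)=\exp\big(-\max(\tau_1,p_n\tau_2)-(1-p_n)\tau_2\big)+o(1).
\]
\end{enumerate}
Thus the subsequential limits of $G_n$ are exactly the laws with spectral measures $H_p$, $0\le p\le1$. There is no limit law and no tail process.
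\end{theorem}

\begin{proof}
Let $a$ satisfy (F3) and Proposition~\ref{prop:typical}. Fix a rational $\kappa\in(\chi/2,\chi)$. By Lemma~\ref{lem:flat}(b), we can also fix $s_0>0$ with $b(0,s_0)>0$.

Choose $e_i\in(0,1]$ such that $e_i\to0$, $\sum_ie_i=\infty$, and $\sum_i\phi(Me_i)<\infty$ for every $M$. For instance, let the $m$-th block of the sequence consist of $N_m$ terms equal to $1/N_m$, where $N_m\to\infty$ and $N_m\phi(m/N_m)\le2^{-m}$. Next choose signs $\epsilon_i$, constant on sufficiently long successive stretches, so that the sums
\[
 S_m^\pm=1+\sum_{i\le m,\ \epsilon_i=\pm1}e_i
\]
satisfy $\liminf_m S_m^+/S_m^-=0$ and $\limsup_m S_m^+/S_m^-=\infty$.

\smallskip
\emph{Step 1: construction of $\zeta$.} We construct nested compact intervals $T_i$ and increasing integers $k_i$ with $|T_i\cap\cK_{k_i}|>0$. Any given subinterval of $(0,|c_2|)$ meets $\cK_{k_0}$ in positive measure if $k_0$ is large. Inside it, choose $T_0$ with $|T_0\cap\cK_{k_0}|>0$ and containing none of the points $|c_l|$, $l\le k_0$. Put $\bar d_0=1$.

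Given $T_{i-1}$ and $k_{i-1}$, take a density point $x_i$ of $T_{i-1}\cap\cK_{k_{i-1}}$ whose orbit is infinite and avoids $0$. Observe that $K_m(A)\le|A|/\dist(0,f^mA)$. We may therefore choose first $q_i\ge i+2$, and then an open interval $J_i\subset T_{i-1}$ centred at $x_i$, so that $O_i=J_i\cup f(J_i)$ satisfies
\begin{equation}\label{eq:O}
 \sum_{m<i}K_m\big((O_i)_{q_i}\big)\le e^{-i},\qquad O_i\cap f^{-j}O_i=\emptyset\quad\text{for }2\le j\le q_i .
\end{equation}
Apply Proposition~\ref{prop:typical}(b), with $N=k_{i-1}$, to the middle half of $\epsilon_iJ_i$. Let $k=k_i$ be one of the resulting times, and set
\[
 \bar d_i=\frac4{e_i^2D_k},\qquad T_i=\big\{x:\ \bar d_i/4\le\sigma_k(\epsilon_ix-c_k)\le\bar d_i\big\}.
\]
We take $k$ so large that
\begin{equation}\label{eq:d}
 \bar d_i<\min\big\{\tfrac14e^{-\kappa k},\ \tfrac16\delta_k,\ \tfrac1{16}\bar d_{i-1},\ \tfrac1{12}s_0^2D_k\big\},
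\end{equation}
and that the $\bar d_i^{1/4}$-neighbourhoods of $T_i$ and $f(T_i)$ lie in $J_i$ and $f(J_i)$ respectively.

It remains to ensure that $|T_i\cap\cK_k|>0$. If $l>k$ and $\dist(|c_l|,T_i)\le e^{-\kappa l}$, then $\delta_{l+1}\le8e^{-\kappa k}$ by~\eqref{eq:abs}. For large $k$, Proposition~\ref{prop:typical}(a) then forces $l>3k$. So $|T_i\setminus\cK_k|\le Ce^{-3\kappa k}$, and this is less than $|T_i|$ if $k$ is large. The induction is complete.

Let $\zeta$ be the point of $\bigcap_iT_i$, and put $d_i=|\epsilon_i\zeta-c_{k_i}|$. By construction,
\[
 d_{i+1}\le d_i/4,\qquad e_i/2\le\eta_{k_i}(\epsilon_i\zeta)\le e_i .
\]
For every $l>k_0$ that is not one of the $k_i$, we have $|\zeta-|c_l||\ge\frac14e^{-\kappa l}$.

\smallskip
\emph{Step 2: the series.} Recall that $D_l=e^{\chi l+o(l)}$ with $\chi>\kappa$, and that
\[
 |f(\zeta)-c_{l+1}|=\big|\zeta-|c_l|\big|\,(\zeta+|c_l|).
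\]
Hence all terms of the three series $S(\zeta)$, $S(-\zeta)$ and $S(f(\zeta))$ are finite, and they are summable apart from the \emph{resonant} terms
\[
 \eta_{k_i}(\epsilon_i\zeta)\asymp e_i,\qquad\eta_{k_i+1}(f(\zeta))\asymp e_i .
\]
This proves (a).

Let $\xi\in\{\zeta,-\zeta,f(\zeta)\}$, and write
\[
 \Xi(\xi,r)=\sum_{|c_k-\xi|\le r}\eta_k(\xi)\,(|c_k-\xi|/r)^{1/2}.
\]
The nonresonant part tends to $0$ with $r$, by dominated convergence. The resonant distances are comparable to the $d_i$, which decrease geometrically. So the resonant part is at most $C\sup\{e_i:d_i\le Cr\}$, which also tends to $0$. By Lemma~\ref{lem:flat}(c), all three points are flat. In particular, the tails of $\psi_1$ and $\psi_2$ are regularly varying of index $-1$.

\smallskip
\emph{Step 3: the mean densities.} Let $m(r)=\#\{i\ge1:d_i>r\}$. We claim that
\begin{equation}\label{eq:mean}
 \bar\rho(\pm\zeta,r)\asymp S^\pm_{m(r)}\qquad(r\to0).
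\end{equation}
The upper bound follows from Lemma~\ref{lem:flat}(a) and Step~2.

For the lower bound, let $\xi=\pm\zeta$. Consider $i\le m(r)$ with $\epsilon_i\zeta=\xi$, and put $k=k_i$. The image of the lap $\Lambda_k$ of $f^{k-1}$ around $c_1$ contains $B(c_k,\delta_k)$, because its finite endpoints are among $c_1,\dots,c_{k-1}$. By~\eqref{eq:koebe} and~\eqref{eq:d},
\[
 \frac4{9D_k}\le g_{\Lambda_k}\le\frac4{D_k}\qquad\text{on }B(c_k,3d_i).
\]
It follows that $f^k$ maps an interval $[0,z]$, with $z<s_0$, monotonically onto the interval from $c_k$ to $c_k+3\sigma_kd_i$. The preimage $z'\in[0,z]$ of $\xi=c_k+\sigma_kd_i$ satisfies $z'\le2(d_i/D_k)^{1/2}$, and so
\[
 |(f^k)'(z')|\le2z'\cdot\tfrac94D_k\le9/\eta_k(\xi).
\]

Now let $n>k$, and let $\Lambda'$ be a lap of $f^{n-k}$ whose image contains $B(0,s_0)$. The preimage of $[0,z]$ in $\Lambda'$ lies in a lap $\Lambda\subset\Lambda'$ of $f^n$. The image of $\Lambda$ contains $B(\xi,r)$, and its unique endpoint nearest to $\xi$ is $c_{k_i}$. Thus different pairs $(i,\Lambda')$ give different laps $\Lambda$. By~\eqref{eq:koebe},
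\[
 g_\Lambda(\xi)=\frac{g_{\Lambda'}(z')}{|(f^k)'(z')|}\ge\frac1{36}\,g_{\Lambda'}(0)\,\eta_k(\xi).
\]
Summing over $(i,\Lambda')$ and averaging over $n$, we obtain
\[
 b(\pm\zeta,r)\ge\tfrac1{72}\,b(0,s_0)\,(S^\pm_{m(r)}-1).
\]
Together with Lemma~\ref{lem:flat}(a) and $\rho\ge C^{-1}$, this proves~\eqref{eq:mean}.

\smallskip
\emph{Step 4: short returns.} Fix $\bt$, and let each of $A$ and $B$ be one of the balls $U_{n,1}(\tau_1)$, $U_{n,2}(\tau_2)$. By (F1) and Proposition~\ref{prop:bounds}(a), their radii lie between $C^{-1}n^{-2}$ and $C/n$. Put $i=m(n^{-3})$, so that $i\to\infty$ and $i=O(\log n)$. Since $C/n\le Cd_i^{1/3}\le\bar d_i^{1/4}$ for large $n$, both balls lie in $O_i$.

By Lemma~\ref{lem:flat}(a) and Step~2, the mean of $S$ over either ball is at most $Ci$. Hence $|A|\ge(Cin)^{-1}$, and
\[
 \int_BS\le Ci/n\le Ci^2|A|.
\]
By~\eqref{eq:O}, the set $A\cap f^{-j}B$ is empty for $2\le j\le q_i$. For larger $j$ we use Proposition~\ref{prop:bounds}(b), estimating the terms with $j-k<i$ by the first part of~\eqref{eq:O}. This gives
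\[
 \sum_{j=2}^{t_n}|A\cap f^{-j}B|\le C\big(e^{-i}+e^{-\gamma i}+t_n|A|^\gamma\big)\int_BS=o(|A|).
\]
The centre of $A$ is flat, so the union of these sets has measure $o(\mu(A))=o(1/n)$. Thus~\eqref{eq:R} holds. Applying Lemma~\ref{lem:block} to $U_n(\bt)$, and then to each ball separately, completes the proof of (b).

\smallskip
\emph{Step 5: the joint law.} Put
\[
 p(r)=\frac{\bar\rho(\zeta,r)}{\bar\rho(\zeta,r)+\bar\rho(-\zeta,r)},\qquad p_n=p(r_n),
\]
where $r_n$ is the radius of $U_{n,2}(1)$. The function $p$ is continuous. By~\eqref{eq:mean} and the choice of signs, its limit points as $r\to0$ fill $[0,1]$. Flatness gives $p(tr)-p(r)\to0$, locally uniformly in $t>0$. It also shows that $r_{n+1}/r_n\to1$, and that $U_{n,2}(\tau_2)$ has radius $(\tau_2+o(1))r_n$. In particular, the limit points of $(p_n)$ fill $[0,1]$.

The two components of $f^{-1}B(f(\zeta),r)$ extend to distance $(1+o(1))r/(2\zeta)$ on each side of $\zeta$ and of $-\zeta$. By flatness, their measures are $(1+o(1))\bar\rho(\pm\zeta,r)\,r/\zeta$, and these add up to $\mu(B(f(\zeta),r))$. So, up to a set of measure $o(1/n)$, the component of $f^{-1}U_{n,2}(\tau_2)$ around $\zeta$ is a ball centred at $\zeta$ of measure $p_n\tau_2/n$. Consequently
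\begin{equation}\label{eq:lag}
 n\mu\big(U_{n,1}(\tau_1)\cap f^{-1}U_{n,2}(\tau_2)\big)=\min(\tau_1,p_n\tau_2)+o(1).
\end{equation}
By~\eqref{eq:O}, the orbit of $\zeta$ is infinite. So for fixed $q\ge1$ and large $n$, there are no other returns to $U_n(\bt)$ within $q$ steps, and
\[
 n\mu\big(U_n(\bt)^{(q)}\big)=\tau_1+\tau_2-\min(\tau_1,p_n\tau_2)+o(1).
\]
Lemma~\ref{lem:block} now gives (c). Finally, if a tail process existed, the left-hand side of~\eqref{eq:lag} would converge for almost all $\bt\in(0,1)^2$. It converges for none.
\end{proof}

\section{Consequences for generic maximal points}

We now take $d\ge2$ and $Z_i=\{\zeta_i\}$, and write $G_n(\bt;\boldsymbol\zeta)$ to show the dependence on $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_d)\in I^d$. For $z\ge0$ and $\tau>0$, let $E(z,\tau)$ be the unique interval of length $\tau$ of the form $\{s\ge0:|s^2-z^2|<u\}$. For $\mathbf z\in[0,\infty)^d$, put
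\[
 \Gamma_{\mathbf z}(\bt)=\Big|\bigcup_{i=1}^dE(z_i,\tau_i)\Big|.
\]
This function is continuous in $(\mathbf z,\bt)$. We have $\Gamma_{\mathbf0}(\bt)=\max_i\tau_i$, and $\Gamma_{\mathbf z}(\bt)\to\sum_i\tau_i$ as the $z_i$ move apart. Moreover, $\Gamma_{\mathbf z}(t,\dots,t)/t$ equals $1$ for large $t$, and equals the number of distinct $z_i$ for small $t$. So, unless all the $z_i$ coincide, $\Gamma_{\mathbf z}$ is not homogeneous. In that case $e^{-\Gamma_{\mathbf z}}$ is not max-stable and has no spectral measure.

\begin{proposition}\label{prop:moving}
Let $a\in\cC$ have infinite critical orbit. Fix $k_1,\dots,k_d\ge1$ and $\mathbf z\in[0,\infty)^d$. Put $\lambda_n=(2\rho(0)n)^{-1}$ and $\zeta_i^n=f^{k_i}(\lambda_nz_i)$. Then $G_n(\bt;\boldsymbol\zeta^n)\to e^{-\Gamma_{\mathbf z}(\bt)}$ for every $\bt$.
\end{proposition}

\begin{proof}
For fixed $u>0$, the ball $B(\zeta_i^n,D_{k_i}\lambda_n^2u)$ lies within $O(n^{-2})$ of $c_{k_i}$. By Lemma~\ref{lem:post}, its preimage under $f^{k_i}$ is the union of a set of measure $o(1/n)$ and a set $\{x:|x|/\lambda_n\in E_n\}$. Here $E_n$ is an interval that converges to $\{s\ge0:|s^2-z_i^2|<u\}$. Since $0$ is a Lebesgue point of $\rho$, the ball has measure $(|E_n|+o(1))/n$.

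The limit of $|E_n|$ is continuous and strictly increasing in $u$. So the same description applies to the ball $U_{n,i}(\tau_i)$ around $\zeta_i^n$, with $E_n$ converging to $E(z_i,\tau_i)$. Let $W_{n,i}$ be the corresponding central part of $f^{-k_i}U_{n,i}(\tau_i)$, and put $W_n=\bigcup_iW_{n,i}$. Then $n\mu(W_n)\to\Gamma_{\mathbf z}(\bt)$.

A visit to $W_{n,i}$ is followed by a visit to $U_{n,i}(\tau_i)$ after $k_i$ steps. The converse holds up to an event of measure $o(1/n)$ at each time. Hence
\[
 \Big|G_n(\bt;\boldsymbol\zeta^n)-\mu\Big(\bigcap_{j<n}f^{-j}W_n^c\Big)\Big|\le\sum_i\frac{2k_i\tau_i}n+o(1).
\]
The set $W_n$ consists of at most $2d$ intervals within $O(1/n)$ of $0$. Since $S(0)<\infty$, it satisfies~\eqref{eq:R}, by the short return estimate in the proof of Theorem~\ref{thm:exist}. Since $0$ is not periodic, $W_n^{(q)}=W_n$ for large $n$. Lemma~\ref{lem:block} concludes the proof.
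\end{proof}

\begin{example}
Taking $\mathbf z=\mathbf0$ shows that, when the critical orbit is infinite, observables maximized at $c_{k_1},\dots,c_{k_d}$ have completely dependent maxima, however far apart the $k_i$ are. In particular, $S<\infty$ is not necessary for convergence at an individual tuple. Its optimality is meant in the sense of Theorem~\ref{thm:sharp}.
\end{example}

\begin{theorem}\label{thm:generic}
Let $d\ge2$, and let $a\in\cC$ have critical orbit dense in $I$; by \textup{(F3)}, almost every $a\in\cC$ does. Then there is a residual set of $\boldsymbol\zeta\in I^d$ with the following properties.
\begin{enumerate}[(a)]
\item Condition $\cD$ holds. The tail process exists and is that of an i.i.d.\ sequence with independent components.
\item For every $\mathbf z\in[0,\infty)^d$, some subsequence of $G_n(\,\cdot\,;\boldsymbol\zeta)$ converges to $e^{-\Gamma_{\mathbf z}}$. Another subsequence converges to $e^{-\sum_i\tau_i}$.
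\end{enumerate}
In particular, there is no limit law and $\cD'$ fails.
\end{theorem}

\begin{proof}
The tuples that satisfy a relation $f^j(\zeta_i)=\zeta_l$, with $j\ge1$ or $i\ne l$, form a meagre set. For any other tuple, each of the corresponding intersections $U_{n,i}\cap f^{-j}U_{n,l}$ is empty for large $n$. So the tail process exists: one uniformly chosen entry $Y_{0,i}$ is uniform on $(0,1)$, and all other entries are infinite. Condition $\cD$ holds by Lemma~\ref{lem:block}. This proves (a).

Fix a rational vector $\mathbf z$, a finite set $F$ of rational vectors $\bt$, and an integer $N$ larger than all their coordinates. Let $\mathcal O$ be the set of $\boldsymbol\zeta$ for which there is $n>N$ such that
\[
 \big|G_n(\bt;\boldsymbol\zeta)-e^{-\Gamma_{\mathbf z}(\bt)}\big|<1/N\qquad\text{for all }\bt\in F.
\]
Since $\mu$ has no atoms and has full support in $I$, each $G_n(\bt;\cdot)$ is continuous. So $\mathcal O$ is open. By Proposition~\ref{prop:moving}, its closure contains every tuple $(c_{k_1},\dots,c_{k_d})$, so it is dense.

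Let $\boldsymbol\zeta$ belong to all of these countably many sets. For rational $\mathbf z$, a subsequence of $G_n$ converges to $e^{-\Gamma_{\mathbf z}}$ at every rational $\bt$. By monotonicity in $\bt$, it converges at every $\bt$. A diagonal argument gives the remaining $\mathbf z$, and also the limit $e^{-\sum_i\tau_i}$. This proves (b).

Finally, for a tuple without relations, $n\mu(U_n(\bt)^{(q)})\to\sum_i\tau_i$ for every $q$. If $\cD'$ held for some $\bt$, Lemma~\ref{lem:block} would give $G_n(\bt)\to e^{-\sum_i\tau_i}$. This contradicts (b) with $\mathbf z=\mathbf0$.
\end{proof}

\end{document}
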